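# What continuous time adds to reversible jump: exchange moves and a sharp separation for one-parameter mixtures

Claude

*Autonomous unpublished manuscript*

**Summary.** Birth-and-death samplers are limits of reversible jump samplers, and the two are commonly regarded as equally efficient. We determine what separates them. For any target, a reversible birth-and-death sampler with bounded birth rate is equivalent to an explicit discrete time chain that can also exchange one component for another. Their asymptotic variances and relaxation times agree up to a universal factor and an additive term of the order of independent sampling. We then show that the exchange can be decisive. Consider $n$ observations from a fixed mixture of at least two members of a one-parameter exponential family with infinite support and everywhere finite Laplace transform. Take a compact parameter interval, a Poisson prior on the number of components and a uniform prior on the weights, and allow only births from the prior and deaths. With probability tending to one, the relaxation time is $n^{2+o(1)}$ jumps in continuous time and $\exp\{n^{1/3+o(1)}\}$ iterations for reversible jump.

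*Keywords:* Birth-and-death process, data augmentation, MCMC algorithms, mixture distribution, reversible jump, spectral gap

## 1. Introduction

Posterior distributions of variable dimension can be explored by the reversible jump algorithm of Green (1995), which we call RJMCMC, or by a continuous time birth-and-death process (BDMCMC). The two were applied to mixtures by Richardson and Green (1997) and Stephens (2000), respectively. Their relative merits have long been debated. Geyer and Møller (1994) favoured discrete time, whereas Mohammadi *et al.* (2019), for instance, report gains from continuous time.

Cappé *et al.* (2003) proved that BDMCMC is a weak limit of rescaled RJMCMC chains. They found no appreciable difference in simulations, and argued that poor performance of either method entails poor performance of the other. They also suggested that a continuous time sampler might use improbable states as a springboard. We show that this suggestion can be made precise, and that the effect can be far larger than their comparison indicates.

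Theorem 1 identifies the springboard for an arbitrary target. Up to universal constants, a continuous time sampler with bounded birth rate amounts to a discrete time chain that can combine a birth and a death in one step. Theorem 2, our main result, measures the value of this combined move for well-specified mixtures from a one-parameter exponential family, under assumptions (A0)–(A3) below. When only births and deaths are used, BDMCMC has relaxation time $n^{2+o(1)}$, while RJMCMC with the same proposals has relaxation time $\exp\{n^{1/3+o(1)}\}$. Neither exponent depends on the true number $k_0\ge2$ of components, and no other choice of birth and death proposals removes the obstruction in discrete time.

The closest general comparisons are those of Choi and Huang (2018), who order the two extreme Metropolis–Hastings reversiblisations, and of Livingstone *et al.* (2025). The latter show that locally balanced jump processes have spectral gaps comparable to that of Metropolis–Hastings when the balancing function is bounded, and can be uniformly ergodic on unbounded spaces when it is not. Theorem 1 is a two-sided comparison that needs no bound on the death rates.

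For trans-dimensional samplers, Qin (2023) establishes geometric ergodicity with finitely many models, including a Gaussian mixture, and notes that sharp rates remain open for most practical algorithms. For mixtures, Tosh and Dasgupta (2014) give lower bounds for a Gibbs sampler, and Ascolani *et al.* (2025) derive scaling limits for allocation samplers. Mou *et al.* (2019) and Kumar *et al.* (2026) obtain polynomial bounds for specially designed algorithms with a known number of components. We know of no earlier determination of the rate of BDMCMC or RJMCMC on a mixture posterior as the sample size grows.

Section 2 contains the general comparison. Section 3 states the result for mixtures, and Section 4 discusses its scope. Theorem 2 is proved in the appendices.

## 2. Continuous time samplers and the exchange chain

### 2.1. Setting

Let $\pi$ be a probability measure on a standard Borel space $\Theta$. Let $U$ be a Markov kernel describing the upward moves, such as births or splits, which occur at rate one. Any bounded rate reduces to this case by rescaling time and letting $U$ hold in place. The downward moves have a rate kernel $V$ determined by local balance,
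$$\pi(d\theta)U(\theta,d\theta')=\pi(d\theta')V(\theta',d\theta).\tag{1}$$
We assume that $\rho(\theta)=V(\theta,\Theta)$ is finite, but not that it is bounded. The continuous time (CT) sampler jumps at rates $U+V$ and has Dirichlet form
$$\mathcal E_{CT}(F)=\iint\{F(\theta')-F(\theta)\}^2\,\pi(d\theta)U(\theta,d\theta').$$
Since $\pi(\rho)=1$, the stationary process makes on average at most two jumps per unit of time. Its speed is therefore not an artefact of the time scale.

For a reversible sampler with Dirichlet form $\mathcal E$ and a centred $g\in L^2(\pi)$, put
$$I(g)=\sup_{F\in L^2(\pi)}\{2\pi(gF)-\mathcal E(F)\},\qquad \tau=\sup_F\frac{\operatorname{var}_\pi(F)}{\mathcal E(F)}=\sup_g\frac{I(g)}{\pi(g^2)}.$$
Here $\tau$ is the *relaxation time*, or inverse spectral gap. The asymptotic variance of the ergodic average of $g$ is $2I(g)$ in continuous time and $2I(g)-\pi(g^2)$ in discrete time (Kipnis and Varadhan, 1986).

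In the birth-and-death case, $\theta$ has $k$ components, and the $i$th dies at rate $\delta_i(\theta)$, leaving $\theta\setminus i$. The corresponding RJMCMC sampler proposes, with probability $1/2$ each, a move from $U$ or the death of a uniformly chosen component. The two Dirichlet forms are
$$\mathcal E_{BD}(F)=\int\sum_i\delta_i(\theta)\{F(\theta)-F(\theta\setminus i)\}^2\,\pi(d\theta),\tag{2}$$
$$\mathcal E_{RJ}(F)=\frac12\int\sum_i\min\{\delta_i(\theta),1/k\}\{F(\theta)-F(\theta\setminus i)\}^2\,\pi(d\theta).\tag{3}$$
Thus BDMCMC is never worse per unit of time. The question is how much the truncation in (3) loses.

### 2.2. The exchange chain

Define a discrete time kernel $P$ as follows.

(a) With probability $1/2$ draw $\theta^+$ from $U(\theta,\cdot)$; otherwise set $\theta^+=\theta$.

(b) With probability $1/\{1+\rho(\theta^+)\}$ return $\theta^+$; otherwise return a draw from $V(\theta^+,\cdot)/\rho(\theta^+)$.

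One step requires one evaluation of the downward rates, as does one jump in continuous time. In the birth-and-death case, a step that moves is a birth, a death, or an *exchange* of an old component for a new one. The construction is a data augmentation, related to the Hamming ball sampler of Titsias and Yau (2017).

**THEOREM 1.** *Assume (1) and let $\chi=(3+\sqrt5)/2$. Then $P$ is $\pi$-reversible and, for every centred $g\in L^2(\pi)$,*
$$2\chi^{-1}\{\pi(g^2)+I_{CT}(g)\}\le I_P(g)\le2\chi\{\pi(g^2)+I_{CT}(g)\}.$$
*In particular, $2\chi^{-1}(1+\tau_{CT})\le\tau_P\le2\chi(1+\tau_{CT})$.*

*Proof.* Let $\theta\sim\pi$. By (1), step (b) samples the conditional law of $\theta$ given $\theta^+$. Hence $P$ is reversible, and its Dirichlet form is the expected conditional variance of $F(\theta)$ given $\theta^+$ (Liu *et al.*, 1994). The conditional mean minimises the mean squared error, so
$$2\mathcal E_P(F)=\inf_{\tilde F}\Big[\pi\{(F-\tilde F)^2\}+\iint\{\tilde F(\theta')-F(\theta)\}^2\pi(d\theta)U(\theta,d\theta')\Big].$$
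Compare this with
$$\mathcal R(F)=\inf_{\tilde F}\big[\pi\{(F-\tilde F)^2\}+\mathcal E_{CT}(\tilde F)\big].$$
Write the two brackets as $a^2+b^2$ and $a^2+\tilde b^2$. The triangle inequality gives $|b-\tilde b|\le a$. Since $a^2+(a+b)^2\le\chi(a^2+b^2)$, we obtain $\chi^{-1}\mathcal R\le2\mathcal E_P\le\chi\mathcal R$. Finally, maximising separately over $F-\tilde F$ and $\tilde F$ shows that
$$\sup_F\{2\pi(gF)-\mathcal R(F)\}=\pi(g^2)+I_{CT}(g).\qquad\square$$

### 2.3. Samplers with fixed-$k$ moves

An exchange does not alter $k$. Continuous time should therefore gain little when efficient fixed-$k$ moves are already available. Let $Q$ be a $\pi$-reversible kernel that preserves $k$ and has relaxation time at most $\tau_Q$ within each model. We add it to BDMCMC at rate one, and to RJMCMC with probability $1/2$.

**COROLLARY 1.** *If $k\le k_{\max}$ on $\Theta$, then, for a universal constant $C$ and every centred $g\in L^2(\pi)$,*
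$$I_{RJ+Q}(g)\le C\max(k_{\max},\tau_Q)\{\pi(g^2)+I_{BD+Q}(g)\}.$$

*Proof.* The chain $P$ moves from $\theta$ to $\theta\setminus i$ with probability at most $\min(1,\delta_i)$. Its moves that change $k$ therefore contribute at most $2k_{\max}\mathcal E_{RJ}(F)$ to $\mathcal E_P(F)$. The others contribute at most $2\pi\{\operatorname{var}(F\mid k)\}\le2\tau_Q\mathcal E_Q(F)$. Since $\mathcal E_Q(\tilde F)\le2\mathcal E_Q(F)+4\pi\{(F-\tilde F)^2\}$,
$$\inf_{\tilde F}\big[\pi\{(F-\tilde F)^2\}+\mathcal E_{BD+Q}(\tilde F)\big]\le5\mathcal R(F)+2\mathcal E_Q(F)\le C\max(k_{\max},\tau_Q)\,\mathcal E_{RJ+Q}(F).$$
Conclude as in Theorem 1. $\square$

## 3. A comparison for mixtures

### 3.1. Setting

We identify a configuration with its mixing measure $\theta=\sum_{i=1}^kw_i[\phi_i]$, where $[\phi]$ is the unit mass at $\phi$. A birth leads to $\theta\cup(w,\phi)=(1-w)\theta+w[\phi]$, and a death is the reverse operation. For a measure $G$ write $p_G(y)=\int f(y|\phi)\,G(d\phi)$. The likelihood is $L(\theta)=\prod_{i=1}^np_\theta(y_i)$, the prior is $\Pi$ and the posterior is $\pi$. We make the following assumptions.

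(A0) $f(y|\phi)=\exp\{\phi y-\psi(\phi)\}$ is a density with respect to a measure on $\mathbb R$ with infinite support, and $\psi$ is finite on $\mathbb R$. The parameter $\phi$ ranges over a compact interval $\Phi$.

(A1) Under $\Pi$, $k$ is Poisson with parameter $\lambda$, conditioned to be positive. Given $k$, the weights are uniform on the simplex. Independently, the $\phi_i$ are a sample from a law $H$ whose density on $\Phi$ is bounded away from zero and infinity.

(A2) The $y_i$ are independent with density $p_{G_0}$, where $G_0=\sum_{j=1}^{k_0}w_j^0[\phi_j^0]$ is fixed and has $k_0\ge2$ distinct atoms in the interior of $\Phi$.

(A3) Under $U$, the new component has independent $w\sim\mathcal Be(1,k)$ and $\phi\sim H$.

Normal location mixtures and Poisson mixtures satisfy (A0). Assumption (A3) is the choice of Stephens (2000). It gives $\delta_i(\theta)=L(\theta\setminus i)/\{\lambda L(\theta)\}$ for $k\ge2$.

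### 3.2. Rates of convergence

Informally, BDMCMC can move a heavy component by creating a near copy and then killing the original. The intermediate state is extremely improbable, but the birth rate ignores this. The copy must be accurate to $n^{-1/2}$ in two coordinates, which takes time $n$. Two nearly coincident components need about $n$ such exchanges to trade a macroscopic weight, and this suggests a relaxation time $n^2$.

RJMCMC must instead pay for every state it visits. It can remove a heavy component only after diluting it among many others. Using $m$ components of weight $1/m$ costs about $m\log m+n/m^2$ in log-posterior, and the best $m$ is close to $n^{1/3}$.

**THEOREM 2.** *Under (A0)–(A3) there are constants $c,C>0$ and a deterministic sequence $\epsilon_n\to0$ such that the following statements hold with probability tending to one.*

(i) *BDMCMC satisfies $n^{2-\epsilon_n}\le\tau_{BD}\le n^{2+\epsilon_n}$, and the same bounds hold for $\tau_P$.*

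(ii) *RJMCMC with births and deaths only satisfies*
$$\exp\{cn^{1/3}(\log n)^{2/3}\}\le\tau_{RJ}\le\exp\{Cn^{1/3}(\log n)^2\}.$$

(iii) *Let $\theta_0,\dots,\theta_T$ be any random sequence with marginals $\pi$ whose consecutive terms are equal or differ by one birth or death. The probability that the parameter of the heaviest component ever changes is at most $(T+1)\exp\{-cn^{1/3}(\log n)^{2/3}\}$.*

The constants and $\epsilon_n$ may depend on $f$, $\Pi$ and $G_0$.

### 3.3. Consequences

Part (i) gives a guarantee without a warm start. By Lemma 1 below, $d\Pi/d\pi\le e^{Cn}$. BDMCMC started from the prior is therefore within $\exp(Cn-t/\tau_{BD})$ of $\pi$ in total variation at time $t$. The number of deaths cannot exceed the initial $k$ plus the number of births, so a run with $n^{3+o(1)}$ expected jumps suffices.

Part (iii) requires neither reversibility nor any particular proposal. It also shows that the separation concerns a natural estimand at equilibrium, namely the posterior distribution of the parameter of the heaviest component.

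Finally, (iii) applies to the $N$th chain in the limit theorem of Cappé *et al.* (2003), which makes $N$ iterations per unit of time. By time $n^3$, stationary BDMCMC has forgotten the parameter of its heaviest component. With high probability the $N$th chain has not even changed it, unless $\log N$ is at least of order $n^{1/3}(\log n)^{2/3}$. The convergence in that theorem is thus far from uniform in the sample size.

## 4. Discussion

Apart from its informed choice of which component to kill, BDMCMC with bounded birth rate gains over RJMCMC through one fixed-$k$ move that it contains implicitly. Corollary 1 limits this gain when good fixed-$k$ moves are supplied, which is consistent with the experiments of Cappé *et al.* (2003). Theorem 2 shows that without them the gain can exceed every power of $n$. In either case the exchange chain recovers it in discrete time.

The upper bound on $\tau_{BD}$ persists when reversible fixed-$k$ or split-and-combine moves are added in continuous time, since they increase the Dirichlet form. The lower bounds do not apply to samplers with such moves, and in particular not to that of Richardson and Green (1997). Theorem 2 also leaves open multiparameter components, such as normal densities with unknown mean and variance, as well as truncated priors on $k$ and misspecified models.

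## A. Estimates for the likelihood

Throughout the appendices $n$ is large, and $c,C$ are positive constants that may change from line to line. We write $a\preceq b$, for numbers or measures, if $a\le n^{o(1)}b$ with a deterministic $o(1)$.

For a function $u$ on $\Phi$ let $|u|_3=\max_{0\le r\le3}\sup|u^{(r)}|$. For a signed measure let $\|\sigma\|=\sup\{\int u\,d\sigma:|u|_3\le1\}$, and put $\Delta(G)=\|G-G_0\|$.

Partition $\Phi$ into the intervals $\Phi_j$ of points nearest to $\phi_j^0$, and put $x(\phi)=\phi-\phi_j^0$ on $\Phi_j$. In the spirit of Chen (1995), define
$$D(G)=\sum_j\Big\{|G(\Phi_j)-w_j^0|+\Big|\int_{\Phi_j}x\,dG\Big|\Big\}+\int x^2\,dG.$$
For probability measures, $\Delta\le D\le C\Delta$. The first inequality is Taylor's formula. For the second, test $G-G_0$ first against $\prod_j(\phi-\phi_j^0)^2$. Then test it against smooth functions that equal $1$ or $x$ near one $\phi_j^0$ and vanish near the others.

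All exponential moments of the data are finite. Hence there is a deterministic $Y_n=o(\log n)$, $Y_n\ge1$, with $\max_i|y_i|\le Y_n$ with probability tending to one. Put
$$K=2+\Big\lceil\frac{\log n}{\{\log(\log n/Y_n)\}^{1/2}}\Big\rceil,\qquad M=\lceil n^{1/2}\log^2n\rceil,\qquad\Delta_n=(M/n)^{1/2}.$$
Then $K\to\infty$ and $K=o(\log n)$, so that $e^{CK}\preceq1$. Stirling's formula gives, for every fixed $C$,
$$e^{CY_n}(CY_n)^{K-2}/(K-2)!\le n^{-2}.\tag{4}$$

Let $\ell(G)=\log\{L(G)/L(G_0)\}$ and $Z=\int e^\ell\,d\Pi$. The gradient function of Lindsay (1983) is
$$S_G(\phi)=\sum_i\frac{f(y_i|\phi)}{p_G(y_i)}-n,$$
and satisfies $\int S_G\,dG=0$.

**LEMMA 1.** *With probability tending to one, for all probability measures $G,G'$ on $\Phi$,*
$$-Cn\|G'-G\|^2\le\ell(G')-\ell(G)-\int S_G\,dG'\le0,\tag{5}$$
$$|S_G-S_{G'}|_3\le Cn\|G-G'\|,\qquad|S_G|_3\le(nK)^{1/2}+Cn\Delta(G),\tag{6}$$
$$-CK-Cn\Delta(G)^2\le\ell(G)\le CK-cn\Delta(G)^2.\tag{7}$$
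*If moreover $G'-G$ annihilates $\phi^re^{-\psi(\phi)}$ for $0\le r\le K-3$, then*
$$|\ell(G')-\ell(G)|+\sup|S_{G'}-S_G|\le C/n.\tag{8}$$

*Proof.* On $\Phi$, the functions $f$, $1/f$ and the first four $\phi$-derivatives of $f$ are bounded by $e^{C(1+|y|)}$. In particular $|p_G(y)-p_{G'}(y)|\le e^{C(1+|y|)}\|G-G'\|$. By the law of large numbers we may assume that $\sum_ie^{C(1+|y_i|)}=O(n)$.

Along $G_t=(1-t)G+tG'$, the function $\ell$ has initial derivative $\int S_G\,dG'$ and second derivative
$$-\sum_i\{p_{G'}(y_i)-p_G(y_i)\}^2/p_{G_t}(y_i)^2.\tag{9}$$
This gives (5), and the first part of (6) follows from the same bounds.

The function $S_{G_0}$ and its first four derivatives are sums of independent centred terms, so their expected squared $L^2(\Phi)$ norms are $O(n)$. The Sobolev and Markov inequalities give $|S_{G_0}|_3\le(nK)^{1/2}$ with probability tending to one. This completes (6) and, with (5), gives the lower bound in (7).

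For (8), expand $e^{\phi y_i}$ in powers of $\phi$. By (4), $|p_{G'}(y_i)/p_G(y_i)-1|\le n^{-2}$ for all $i$, which suffices.

The upper bound in (7) uses an interpolation argument of the kind found in Wu and Yang (2020). Choose disjoint compact intervals $J_0,\dots,J_{2k_0}$ of positive probability, and points $t_r\in J_r$. By Rolle's theorem, a non-trivial linear combination of the functions $f(t_r|\cdot)$ has at most $2k_0$ zeros, counted with multiplicity. We may therefore prescribe its value and first derivative at each $\phi_j^0$, together with its second derivative at $\phi_1^0$.

Let $v_0$ be the combination with double zeros at the $\phi_j^0$ and $v_0''(\phi_1^0)=1$. It has no further zeros, so $v_0\ge cx^2$. If $|u|_3\le1$, choose a combination $v$ with bounded coefficients that matches $u$ and $u'$ at the $\phi_j^0$. Then $|u-v|\le Cv_0$, whence
$$\int u\,d(G-G_0)\le\int(v+Cv_0)\,d(G-G_0)\le C\max_r|p_G(t_r)-p_{G_0}(t_r)|.$$
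By continuity and compactness, $C$ is uniform in the $t_r$.

For each $G$ there is thus an $r$ such that $|p_G-p_{G_0}|\ge c\Delta(G)$ throughout $J_r$. We may assume that every $J_r$ contains at least $cn$ observations. On the segment from $G_0$ to $G$, expression (9) is then at most $-cn\Delta(G)^2$. Hence $\ell(G)\le(nK)^{1/2}\Delta(G)-cn\Delta(G)^2$, which gives the upper bound. $\square$

From now on we work on the event of Lemma 1. By (5) and (6), $\ell$ is $Cn$-Lipschitz for $\|\cdot\|$. By (7), $n^{-C}\le Z\le e^{CK}$, and hence
$$\pi(k>m)+\pi(D>\varepsilon)\le n^C\{(C/m)^m+e^{-cn\varepsilon^2}\}.\tag{10}$$
Since $-\ell(G)\le\int S_G\,dG_0$, (7) also gives
$$\sup S_G\le2M\ \Longrightarrow\ \Delta(G)\le C\Delta_n.\tag{11}$$

## B. Proof of the lower bounds in Theorem 2

As $k_0\ge2$, some $\Phi_j$ does not contain a given $\phi$, and a birth at $\phi$ multiplies its mass by $1-w$. Hence
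$$D(\theta)\le\varepsilon\ \text{ and }\ D\{\theta\cup(w,\phi)\}\le\varepsilon\ \Longrightarrow\ w\le C\varepsilon.\tag{12}$$

### B.1. Births and deaths in discrete time

Let $m=(n/\log n)^{1/3}$ and $W=\{k\le m,\ D\le c_1/m\}$. If $c_1$ is small, (12) shows that a component born or killed in a move within $W$ has weight less than $1/m$. It is therefore not the heaviest, and the move preserves the parameter of the heaviest component. By (10),
$$\pi(W^c)\le\exp\{-cn^{1/3}(\log n)^{2/3}\},$$
and a union bound proves (iii).

The parameter of the heaviest component has a continuous posterior law. The indicator $F$ that it lies below its median has variance $1/4$ and satisfies $\mathcal E_{RJ}(F)\le\pi(W^c)$. This proves the lower bound in (ii).

### B.2. The exchange chain and BDMCMC

By Theorem 1 it suffices to prove $n^2\preceq\tau_P$. Now let $\varepsilon=n^{-1/2}\log n$ and $W=\{k\le\log n,\ D\le\varepsilon\}$. By (10), $\pi(W^c)$ is smaller than any negative power of $n$.

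Put $r_0=\min_jw_j^0/10$. Let $R(\theta)$ be the maximum of $r_0$ and the ratio of the $(k_0+1)$th largest weight to the largest, with $R=r_0$ if $k\le k_0$. We claim that
$$\int_W\{R(\theta')-R(\theta)\}^2P(\theta,d\theta')\preceq n^{-2},\qquad\theta\in W.\tag{13}$$

Removing a component of weight below $r_0/\log n$ from a state in $W$ does not alter $R$. By (12), only exchanges contribute to (13). Suppose that an exchange within $W$ replaces $(w,\phi)$ by $(w',\phi')$ and alters $R$. Then one of the two weights, say $w$, is at least $r_0/\log n$. The odds $\alpha=w/(1-w)$ and $\alpha'=w'/(1-w')$ are bounded, and
$$(1+\alpha)\theta-\alpha[\phi]=(1+\alpha')\theta'-\alpha'[\phi'].$$

Let $\phi\in\Phi_j$ and evaluate both sides on $\Phi_j$. If $\phi'\notin\Phi_j$, we get $\alpha(1-w_j^0)+\alpha'w_j^0=O(\varepsilon)$, which is impossible. So $\phi'\in\Phi_j$, and we get $\alpha-\alpha'=O(\varepsilon)$. Integrating $x$ over $\Phi_j$ then gives $\phi-\phi'=O(\varepsilon\log n)$.

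The birth must therefore fall in one of at most $\log n$ rectangles of area $\preceq1/n$, and its density is at most $C\log n$. The resulting change in $R$ is $\preceq n^{-1/2}$. This proves (13).

We finish with a concentration argument going back to Gromov and Milman (1983). Both $\pi(R=r_0)$ and $\pi(R>3r_0)$ are at least $n^{-C}$. To see this, apply (7) within distance $1/n$ of the true configuration, and of the configuration with one true component split into equal halves.

Suppose that $\pi(R>2r_0)\le1/2$; otherwise argue symmetrically on $[r_0,2r_0]$. Divide $[2r_0,3r_0]$ into $\lceil C\log n\rceil$ equal intervals. One of them, $[r,r']$, satisfies $\pi(R>r)\le2\pi(R>r')$. Let $F$ equal $0$ for $R\le r$ and $1$ for $R\ge r'$, and be linear in $R$ in between. Then $\operatorname{var}_\pi(F)\ge\pi(R>r)/4$. Reversibility and (13) give
$$\mathcal E_P(F)\preceq n^{-2}\pi(R>r)+\pi(W^c),$$
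and the last term is negligible. $\square$

## C. Proof of the upper bound for BDMCMC

Fix $F\in L^2(\pi)$ and write $\mathcal E=\mathcal E_{BD}(F)$. We use random paths, following Diaconis and Stroock (1991), and route improbable states towards more probable ones, as in Yang *et al.* (2016).

The *cost* of a random move is the integral of $\{F(\text{end})-F(\text{start})\}^2$. The starting law may have mass less than one. Square roots of costs are subadditive along a path. By (2), a death with $\delta_i\ge b$, from a law at most $a\pi$, costs at most $a\mathcal E/b$.

When components carry labels, $\Pi$ and $\pi$ denote the exchangeable versions. Under $\Pi$, given $k\ge2$, the pair $(w_i,\phi_i)$ has law $\mathcal Be(1,k-1)\otimes H$. It is independent of $\theta\setminus i$, which follows the prior with $k-1$ components. Since $\Pi(k)/\Pi(k-1)=\lambda/k$,
$$\text{deleting label }i\text{ maps }\Pi|_{\{(w_i,\phi_i)\in B\}}\text{ to a measure at most }C\operatorname{area}(B)\,\Pi.\tag{14}$$

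### C.1. Moving components

Call component $i$ of $\theta$ *movable* if $k\le n$, $kw_i\le CK$, and either $k>n^{1/2}$ or $\Delta(\theta)\le C\Delta_n$. The constant is fixed in each application. Since $k_0\ge2$, a movable component has $w_i\le1-c$.

**LEMMA 2.** *Consider a random move from $\theta$ to $\theta'$ such that $\theta\setminus i=\theta'\setminus i$ for some $i$ that is movable in both states. If the laws of $\theta$ and $\theta'$ are at most $a\pi$, the cost is $\preceq an\mathcal E$.*

*Proof.* By symmetry we may assume that $\ell(\theta)\ge\ell(\theta')$. Put $\theta^-=\theta\setminus i$ and fix a large constant $C_1$. Where $\ell(\theta^-)\ge\ell(\theta)-C_1$, both $\delta_i(\theta)$ and $\delta_i(\theta')$ are at least $c$. Passing through $\theta^-$ then costs at most $Ca\mathcal E$.

In the remaining case, let $(w,\phi)$ be component $i$ of $\theta$, and consider the function $\Lambda(w,\phi)=\ell\{\theta^-\cup(w,\phi)\}$. Its second derivatives are $O(n)$, and $\partial_\phi\Lambda=wS_\theta'(\phi)$. Put
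$$\eta=\min(n^{-1/2},1/k),\qquad\eta'=1/(n\eta\log^2n).$$
We claim that $\Lambda\ge\ell(\theta)-C$ on a rectangle in $(0,1)\times\Phi$ with corner $(w,\phi)$ and sides $\eta,\eta'$.

Take the first side in the direction of $\partial_w\Lambda$. This is possible because $\partial_w\Lambda<0$ and $w\le\eta$ would give $\ell(\theta^-)\ge\ell(\theta)-Cn\eta^2$, which has been excluded. For the second side there are three cases.

(a) If $k>n^{1/2}$, then $|\partial_\phi\Lambda|\le CnK/k\le C/\eta'$ on the whole rectangle, so either direction will do.

(b) If $k\le n^{1/2}$ and $\phi$ is within $\eta'$ of an end of $\Phi$, then $w\le C\Delta_n$. By (6), $|\partial_\phi\Lambda|\le Cn\Delta_n^2\le C/\eta'$ at the corner, and we take the inward direction.

(c) Otherwise we take the direction of $\partial_\phi\Lambda$.

Taylor's formula now proves the claim.

Draw $(w'',\phi'')$ uniformly from the rectangle and put $\theta''=\theta^-\cup(w'',\phi'')$. Let $\vartheta$ be either $\theta$ or $\theta'$, with $i$th weight $w_i$. The state
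$$\xi=\vartheta\cup(v,\phi''),\qquad v=w''(1-w_i)/(1-w_iw''),$$
satisfies $\xi\setminus i=\theta''$. We have $v\le w''$ and $dv/dw''\ge c$. Thus $(v,\phi'')$ has density at most $Cn\log^2n$, on a set where the birth density is at least $ke^{-CK}$. The law of $(\vartheta,\xi)$ is therefore
$$\preceq\frac{an}k\,\pi(d\vartheta)U(\vartheta,d\xi)=\frac{an}k\,\pi(d\xi)\sum_{j=1}^{k+1}\delta_j(\xi)\,[\xi\setminus j](d\vartheta).\tag{15}$$

This bounds the cost of the step from $\vartheta$ to $\xi$. For the step from $\xi$ to $\theta''$, recall that $\ell(\theta'')\ge\ell(\vartheta)-C$. When $\vartheta=\xi\setminus j$, it follows that
$$\delta_j(\xi)\{F(\xi)-F(\theta'')\}^2\le C\sum_l\delta_l(\xi)\{F(\xi)-F(\xi\setminus l)\}^2.$$
The factor $1/k$ in (15) absorbs the sum over $j$. Both $\theta$ and $\theta'$ are thus joined to $\theta''$ at cost $\preceq an\mathcal E$. $\square$

No lower bound on $L(\xi)$ was needed in this proof. This is where continuous time enters.

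Next let $T$ be a map on labelled states that preserves $k$ and changes only components with labels at most $K$, each weight and parameter by $O(1/M)$. For a set $J$ of such labels, form $T^J\theta$ by taking the components in $J$ from $T\theta$ and the others from $\theta$, and normalising the weights.

**LEMMA 3.** *Let the law of $\theta$ be carried by a set $A$ and have $\Pi$-density at most $a\min(e^{\ell(\theta)},e^{\ell(T\theta)})/Z$. Suppose that on $A$ all components with labels at most $K$ are movable in $\theta$ and in $T\theta$. Suppose also that the image of $\Pi|_A$ under $T^J$ is $\preceq\Pi$, uniformly in $J$. Then the move from $\theta$ to $T\theta$ has cost $\preceq an\mathcal E$.*

*Proof.* Let $(\tilde w_i,\tilde\phi_i)$ be the components of $T\theta$, and put $b_i=\tilde w_iS_\theta(\tilde\phi_i)-w_iS_\theta(\phi_i)=O(n/M)$. The normalising constant of $T^J\theta$ is $1+O(K/M)$, and $\|T^J\theta-\theta\|=O(K/M)$. By (5),
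$$\ell(T^J\theta)-\ell(\theta)=\sum_{i\in J}b_i+O(nK^2/M^2)=\sum_{i\in J}b_i+o(1).$$
Replace the components in decreasing order of $b_i$. The partial sums form a concave sequence, so every intermediate state has $\ell\ge\min\{\ell(\theta),\ell(T\theta)\}-1$. Summing over the at most $2^K$ sets $J$ shows that its law is $\preceq a\pi$. The components remain movable, and at most $K$ applications of Lemma 2 finish the proof. $\square$

### C.2. The paths

Partition the state space into
$$A_1=\{k\le n^{1/2},\ \sup S_\theta>M\},\qquad A_2=\{k>n\},$$
$$A_3=\{K<k\le n\}\setminus A_1,\qquad A_4=\{k\le K\}\setminus A_1.$$
For $r=1,2,3$, we construct a move from $\pi|_{A_r}$ with cost $\preceq n^2\mathcal E$ and final law at most $o(1)\pi$. We then find a number $b$ such that
$$\int_{A_4}(F-b)^2\,d\pi\preceq n^2\mathcal E.\tag{16}$$
Together these give
$$\pi\{(F-b)^2\}\le n^{2+o(1)}\mathcal E+o(1)\,\pi\{(F-b)^2\}.\tag{17}$$
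Hence $\tau_{BD}\preceq n^2$, and $\tau_P\preceq n^2$ by Theorem 1.

*Step 1: a favourable birth on $A_1$.* Draw $w$ uniformly from $[n^{-1/2},2n^{-1/2}]$. Draw $\phi$ uniformly from the points of $\Phi$ within $n^{-1/2}$ of a maximiser of $S_\theta$. This kernel is at most $CnU$, so the cost is at most $Cn\mathcal E$.

By (6), $S_\theta(\phi)\ge M/2$. By (5), the birth raises $\ell$ by at least $\frac12\log^2n-C$. It follows from (1) that the final law is at most $Cn^{3/2}\exp(-\frac12\log^2n)\,\pi$.

*Step 2: a death on $A_2$.* Label the components uniformly at random, conditionally on $w_1\le2/k$. This event has probability at least $1/2$, so the labelled law is at most $2\pi$. Delete component 1. Then $\ell$ changes by $O(1)$ and the cost is at most $C\mathcal E$. By (14), the final law is at most $(C/n)\pi$.

*Step 3: eliminating a component on $A_3$.* We perform a Carathéodory reduction in small steps. Label at random, conditionally on $w_1+\dots+w_K\le2K/k$. The labelled law is again at most $2\pi$.

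Choose a non-zero $z\in\mathbb R^K$, as a measurable function of $\phi_1,\dots,\phi_K$, that solves the $K-1$ equations
$$\sum_jz_j=0,\qquad\sum_jz_j\phi_j^re^{-\psi(\phi_j)}=0\quad(0\le r\le K-3).$$
Let $i$ minimise $w_i/|z_i|$ among the labels with $z_i<0$. We treat the $K$ values of $i$ separately. For $0<s\le1$, define $T_s$ by
$$w_j\mapsto w_j+(1-s)w_iz_j/|z_i|,\qquad j\le K.$$
This map multiplies $w_i$ by $s$, keeps the weights positive, and preserves $w_1+\dots+w_K$. Also $T_sT_{s'}=T_{ss'}$. By (8), $\ell$ and $S$ change by $O(1/n)$. With (11), this shows that the first $K$ components stay movable.

For fixed $\phi_1,\dots,\phi_k$, the map $T_s$ is linear with determinant $s$. The law of $T_s\theta$ is therefore at most $(C/s)\pi$.

Let $s$ decrease through the values $r/M$, for $r=M,\dots,1$. Each step is a map $T=T_{(r-1)/r}$, with $r\ge2$, that changes each weight by at most $1/M$. Each $T^J$ is a linear map $\Gamma$ of the weights with $\det\Gamma\ge1/2$, followed by normalisation. It is injective, with Jacobian
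$$\det\Gamma\Big/\Big\{\sum_j(\Gamma w)_j\Big\}^k\ge\tfrac12(1+2K/k)^{-k}\ge\tfrac12e^{-2K}.$$
Lemma 3 applies, to all $k$ at once, and the total cost is
$$\preceq n\Big\{\sum_{r=1}^M(M/r)^{1/2}\Big\}^2\mathcal E\preceq n^2\mathcal E.\tag{18}$$

Now delete component $i$, whose weight has become $w\le\min(1,2K/k)/M$. We have $S\le2M$ if $k\le n^{1/2}$, and $S\le Cn$ in all cases. By (5), the deletion lowers $\ell$ by at most $C$, so it costs at most $CM\mathcal E$.

If $k>n^{1/2}$, the deleted pair $(w,\phi)$ lies in a set of area $O(Kn^{-1/2}/M)$. Otherwise its original weight $Mw$ satisfies $Mw\le1$ and $Mw\,x(\phi)^2\le C\Delta_n$, which defines a set of area $O(\Delta_n^{1/2}/M)$. Before the deletion the law is at most $CM\pi$. By (14), the final law is $\preceq n^{-1/8}\pi$.

The remaining three steps prove (16).

*Step 4: contraction on $A_4$.* Here $\Delta=\Delta(\theta)\le C\Delta_n$ by (11). Put $t=\Delta(n/K)^{1/2}$. States with $t\le1$ are left in place. We treat separately the $O(\log n)$ shells $2^{h-1}<t\le2^h$, for integers $h\ge1$.

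Fix a small constant $\varepsilon>0$. Let *group* $j$ consist of the components within $\varepsilon$ of $\phi_j^0$. Write $\nu_j$ for its total weight, $\langle\cdot\rangle_j$ for the weighted average over it, and $x_i=x(\phi_i)$. The ungrouped components have total weight at most $D/\varepsilon^2$. Thus $\nu_j-w_j^0$ and $\langle x\rangle_j$ are $O_\varepsilon(\Delta)$, while $\langle x^2\rangle_j\le C\Delta$ with $C$ independent of $\varepsilon$.

Now let $T_s$ multiply the ungrouped weights by $s$, and act on group $j$ by
$$w_i\mapsto w_i\{s+(1-s)w_j^0/\nu_j\},\qquad x_i\mapsto x_i(s)=s\langle x\rangle_j+s^{1/2}(x_i-\langle x\rangle_j).$$
Since $|x_i(s)|\le(2s^{1/2}-s)\varepsilon\le\varepsilon$, the groups are preserved. The maps are injective and satisfy $T_sT_{s'}=T_{ss'}$ and $D(T_s\theta)=O_\varepsilon(s\Delta)$.

The group totals and ungrouped weights undergo a homothety of ratio $s$, while proportions within groups are fixed. As each group total is multiplied by at least $s$, the Jacobian in the weights is at least $s^{k-1}$. For fixed weights, the map of the $x_i$ is linear with eigenvalues at least $s$. The full Jacobian is thus at least $s^{2k}$.

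We claim that $T_s\theta$ is close to $G_s=s\theta+(1-s)G_0$:
$$\|T_s\theta-G_s\|\le C\varepsilon(1-s)\Delta,\tag{19}$$
with $C$ independent of $\varepsilon$. Take $|u|_3\le1$ and, on group $j$, expand $u$ to second order about $\phi_j^0$. The constant terms and the ungrouped components cancel exactly. The group weight changes by $(1-s)O_\varepsilon(\Delta)$, and
$$\langle x(s)\rangle_j=s\langle x\rangle_j,\qquad\langle x(s)^2\rangle_j=s\langle x^2\rangle_j-s(1-s)\langle x\rangle_j^2.$$
The linear and quadratic terms therefore contribute $(1-s)O_\varepsilon(\Delta^2)$. The remainder is bounded by $|x|^3$ and its derivative by $x^2$. As $|x_i(s)-x_i|\le(1-s)\varepsilon$, it contributes at most $C(1-s)\varepsilon\langle x^2\rangle_j$. Since $\Delta\to0$, this proves (19).

Concavity gives $\ell(G_s)\ge s\ell(\theta)$, and (6) gives $|S_{G_s}|_3\le Cn\Delta$ because $t>1$. If $\varepsilon$ is small enough, (5), (7) and (19) yield
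$$\ell(T_s\theta)-\ell(\theta)\ge c(1-s)Kt^2-CK.$$
For $s\ge2^{-h}$ we also have $2k\log(1/s)\le4(1-s)Kt$. The gain in likelihood therefore pays for the Jacobian:
$$s^{-2k}e^{\ell(\theta)}\le e^{CK}e^{\ell(T_s\theta)}.\tag{20}$$
The prior density changes by a factor at most $C^K$, so the law of $T_s\theta$ is $\preceq\pi$.

Apply $T=T_{2^{-1/M}}$ a total of $hM$ times. By (20), used at consecutive values of $s$, the density condition of Lemma 3 holds with $a\preceq1$.

To check the condition on $T^J$, specify which of the $2k_0+1$ intervals cut out by the points $\phi_j^0\pm\varepsilon$ contains each $\phi_i$, and require $\nu_j\ge w_j^0/2$. For each $k$ this gives at most $(2k_0+1)^K$ convex sets. On each of them, $T^J$ minus the identity has partial derivatives $O(K/M)$, and so has Lipschitz constant $O(K^2/M)$. Hence $T^J$ is injective there, with Jacobian at least $1/2$, and the condition holds.

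By Lemma 3, the contraction costs $\preceq(hM)^2n\mathcal E\preceq n^2\mathcal E$. Its final law is $\preceq\pi$ and is carried by
$$\{k\le K,\ D\le C(K/n)^{1/2}\}.\tag{21}$$

*Step 5: merging.* On any set of the form (21), we have $|\ell|\le CK$ by (7). Thus $\pi$ and $\Pi/Z$ agree there up to a factor $e^{CK}$. Consider a law at most $a\Pi/Z$, with $a\preceq1$, on states in (21) with a given $k>k_0$.

Choose two components $i,j$ in the same $\Phi_l$ with $w_i\le w_j$, and treat the at most $K^2$ choices separately. For $0<s\le1$, apply
$$w_i\mapsto sw_i,\qquad w_j\mapsto w_j+(1-s)w_i,\qquad\phi_j\mapsto\frac{w_j\phi_j+(1-s)w_i\phi_i}{w_j+(1-s)w_i}.$$
This preserves the mass and first moment on $\Phi_l$ and, by Jensen's inequality, does not increase $D$. It is injective with Jacobian at least $s/2$, so the image law is at most $(Ca/s)\Pi/Z$.

Let $s$ decrease through the values $r/M$. In each step, first rescale $w_i$ and normalise, and then replace component $j$. The first operation is injective with Jacobian at least $1/2$, and changes $D$ by $O(1/M)$. Lemma 2 applies to both operations, and (18) again bounds the total cost.

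Finally delete component $i$. As $\delta_i\ge e^{-CK}$, this costs $\preceq M\mathcal E$. As in Step 3, the deleted pair lies in a set of area $O\{(K/n)^{1/4}/M\}$. By (14), the final law, summed over $i$ and $j$, is at most
$$CK^2(K/n)^{1/4}\,a\Pi/Z\le a\Pi/Z.$$

The constant $a$ has not increased, and $D$ has increased by at most $O(1/M)$. Since $K/M=o\{(K/n)^{1/2}\}$, we can repeat the merge until $k=k_0$ while remaining in a fixed set of the form (21). The total cost, summed over the initial values of $k$, is $\preceq n^2\mathcal E$.

*Step 6: mixing with $k_0$ components.* There is now exactly one component in each $\Phi_j$, to which we give label $j$. Use the coordinates $w_j/w_{k_0}$, for $j<k_0$, and $\phi_1,\dots,\phi_{k_0}$. The state lies in a box $B$ of side $C(K/n)^{1/2}$ around the true value, and its law is $\preceq\pi$.

Let $\omega$ be the uniform distribution on $B$ and put $b=\omega(F)$. The measures $\pi|_B$ and $\pi(B)\omega$ agree up to a factor $e^{CK}$. Join two independent draws from $\omega$ by replacing the coordinates of one component at a time. Every intermediate state has law $\omega$, so Lemma 2 gives $\int_B(F-b)^2d\pi\preceq n\mathcal E$. With Steps 4 and 5, this proves (16). $\square$

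## D. Proof of the upper bound for RJMCMC

Put $m=\lceil n^{1/3}\rceil$. We repeat the argument leading to (17), with all costs bounded by $\exp(Cm\log^2n)\,\mathcal E_{RJ}(F)$. Comparing (2) and (3) shows that Steps 1 and 2 remain valid. The birth in Step 1 has $\delta\le1/(k+1)$, and in Step 2 each component is deleted with probability at most $2/k$.

*States in $A_3$ with $k>m$.* We use Step 3. Deaths with $\delta_i\ge c$ lose at most a factor $Cn$ when (2) is replaced by (3). The only other transitions are those through $\xi$ in Lemma 2.

For these, $\ell(\theta)>\ell(\theta^-)$, so $S_{\theta^-}(\phi)>0$ by concavity. Step 3 does not move the parameters, so component $i$ has the same $\phi$ in $\theta$ and $\theta'$. The states $\theta,\theta',\theta''$ are within $CK/k$ of $\theta^-$. By (6), their gradient functions are at least $-Cn(K/k+\eta')$ at both $\phi$ and $\phi''$.

The births from $\vartheta$ to $\xi$ and from $\theta''$ to $\xi$ have weights at most $CK/k$. By (5), they lower $\ell$ by at most
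$$Cn(K/k)(K/k+\eta')\le Cm\log^2n.$$
The sums in the proof of Lemma 2 can therefore be restricted to death rates at most $\exp(Cm\log^2n)$. For those terms, (2) and (3) agree up to a factor of the same form.

*States outside $A_1$ with $k\le m$.* Define a *round* as $k_0$ births, at $\phi_1^0,\dots,\phi_{k_0}^0$, with deterministic weights of order $1/m$ chosen so that $G$ is mapped to $(1-1/m)G+G_0/m$. Starting from $\theta$, perform $\lceil m\log n\rceil$ rounds. With $G_s=s\theta+(1-s)G_0$, every state visited has the form
$$G=G_s+\sum_jb_j([\phi_j^0]-G_s),\qquad0\le b_j\le C/m.$$

We have $S_\theta\le M$ and $\int S_\theta\,dG_0\ge-\ell(\theta)\ge-CK$. Hence $S_\theta(\phi_j^0)\ge-CM$ for every $j$. Writing $\Delta=\Delta(\theta)$, concavity and (5)–(7) give
$$\ell(G)-\ell(\theta)\ge(1-s)(cn\Delta^2-Cn\Delta/m)-C(K+M/m+n/m^2)\ge-Cm.\tag{22}$$

Perturb each birth weight and parameter by an independent uniform variable on $[-n^{-2},n^{-2}]$. After the last round, delete the original components, whose total weight is at most $2/n$. These modifications change $\ell$ by $O(1)$, so the lower bound in (22) holds along the whole path. The final state has a law that does not depend on $\theta$. Let $b$ be the mean of $F$ under this law.

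The path has $O(m\log n)$ steps, and its states have $O(m\log n)$ components. Each birth kernel is therefore at most $n^CU$. If the path is started from $\Pi$, each birth multiplies the bound on the $\Pi$-density by at most $n^C$, and each death by at most $\lambda$. Starting from $\pi$ adds the factor $e^{\ell(\theta)}/Z$.

By (22), the transition between $\xi$ and $\xi\setminus i$ used at any given step thus has law at most
$$\exp(Cm\log^2n)\min\{1,\lambda\delta_i(\xi)\}\,\pi(d\xi),$$
with counting measure on $i$. By (3), the whole path costs at most $\exp(Cm\log^2n)\,\mathcal E_{RJ}(F)$. Jensen's inequality gives the same bound for the integral of $(F-b)^2$ over these starting states. This replaces (16), and the argument of (17) yields $\tau_{RJ}\le\exp(Cm\log^2n)$. The proof of Theorem 2 is complete. $\square$
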